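# On the Coordinates of the Observation closest to the Origin

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $X_n^*$ be the point of smallest modulus in an i.i.d. sample from $\mathbb R^d$. Suppose each coordinate of $X_n^*$ has a limit distribution under a common scaling, the limits not all being zero. For $d=2$ we show that the modulus then converges too, and so does the whole vector if one coordinate is nonnegative. For every $d\ge3$ we construct a distribution on the positive orthant for which the coordinates converge but the modulus has no non-degenerate limit under any affine normalization. We also bound the possible departure from regular variation, and the example attains the bound.

**Contents.**

1. Introduction
2. Marginal Convergence and Regular Variation at 0
3. A Counterexample in Three or More Dimensions

Acknowledgement

References

*Keywords and phrases:* multivariate regular variation, marginal convergence, complete mixability.

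## 1. Introduction.

Let $X,X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$. Write $X_n^*$ for the one among $X_1,\dots,X_n$ with the smallest Euclidean modulus, ties being broken uniformly at random. De Haan and Resnick (1979) proved that $c_n^{-1}X_n^*$ converges weakly, for suitable $c_n\to0$, to a limit with non-degenerate modulus exactly when

$$
\frac{P[\,|X|\le tr,\ X/|X|\in\cdot\,]}{P[\,|X|\le t\,]}\Rightarrow r^\alpha S\qquad(t\downarrow0,\ r>0) \tag{1}
$$

for some $\alpha>0$ and some probability measure $S$ on the sphere. The limit is a multiple of $E^{1/\alpha}\Theta$, where $\Theta$ has law $S$. Throughout, $E$ is a standard exponential variable independent of the other variables appearing with it.

Can joint convergence be replaced by convergence of the coordinates $X^*_{n,j}$ one at a time? That is, suppose only that for some constants $c_n>0$

$$
c_n^{-1}X^*_{n,j}\Rightarrow Y_j,\qquad j=1,\dots,d, \tag{2}
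$$

where the $Y_j$ are finite and not all a.s. zero. Must the modulus, at least, converge?

A coordinate of $X_n^*$ is a concomitant of the smallest modulus. Limit theory for concomitants of extremes and for vectors with an extreme component starts from a domain of attraction condition on the ordering variable; cf. Galambos (1987), Heffernan and Resnick (2007). Here that condition is the desired conclusion. Our question also differs from the Cramér–Wold problem for regular variation, which concerns the tails of all projections of $X$ itself; cf. Basrak, Davis and Mikosch (2002), Hult and Lindskog (2006). We know of no earlier converse under (2).

In section 2 we show that the answer is yes in the plane. For distributions on the upper half-plane, (2) with an unbounded limit is even equivalent to (1). In any dimension, (2) makes the modulus converge along a set of sample sizes of logarithmic density one. If the coordinates converge in pairs, it converges along the full sequence.

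In section 3 we show that the answer is no for every $d\ge3$, even on the positive orthant. In $\mathbb R^6$ it is no even when all the $Y_j$ are standard normal.

## 2. Marginal Convergence and Regular Variation at 0.

We begin with what (2) implies in every dimension. For the standard facts on regular variation and Laplace transforms used below, see Bingham, Goldie and Teugels (1987, chapter 1) and Feller (1971, chapter XIII).

**Theorem 1.** *Suppose (2) holds.*

*(i) If some $Y_j$ is bounded and not a.s. zero, then $c_n^{-1}|X_n^*|$ tends in probability to a positive constant.*

*(ii) Otherwise there are $\gamma,\kappa>0$ and a random unit vector $\Theta$ such that*

$$
Y_j\stackrel d=\kappa E^{\gamma/2}\Theta_j,\qquad j=1,\dots,d. \tag{3}
$$

*The numbers $\gamma$, $\kappa$ and $q_j:=\operatorname{ess\,sup}\Theta_j^2$ are determined by the laws of the $Y_j$. With $q=\max_j q_j$ we have, for every $\lambda>1$,*

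$$
1\le\liminf_{n\to\infty}\lambda^\gamma\frac{c^2_{[\lambda n]}}{c_n^2}\le\limsup_{n\to\infty}\lambda^\gamma\frac{c^2_{[\lambda n]}}{c_n^2}\le\frac1q . \tag{4}
$$

*Moreover $c_n^{-1}|X_n^*|\Rightarrow\kappa E^{\gamma/2}$ as $n\to\infty$ through a set of logarithmic density one.*

**Proof:**

*Step 1: subsequential limits.* Let $G(u)=\inf\{x:P[|X|^2\le x]\ge1-e^{-u}\}$, and let $K(u,\cdot)$ be the conditional law of $X$ given $|X|^2=G(u)$. We can generate each observation by drawing a standard exponential $u$ and then a point from $K(u,\cdot)$. The observation with the smallest $u$ has the smallest modulus, and this rule breaks ties uniformly. Hence

$$
P[X_n^*\in\cdot\,]=\int_0^\infty ne^{-nu}K(u,\cdot)\,du . \tag{5}
$$

By a *pair* $(g,k)$ we mean a nondecreasing, left continuous function $g:(0,\infty)\to[0,\infty)$ together with a probability kernel $k$ such that $k(u,\cdot)$ is carried by $\{y:|y|^2=g(u)\}$ for a.e. $u$. For $s>0$ let $Y(s)$ have law $\int_0^\infty se^{-su}k(u,\cdot)\,du$. These laws are mutually absolutely continuous, and $|Y(s)|^2\stackrel d=g(E/s)$. Call the pair *marginally stable* if there are numbers $a(s)>0$ with

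$$
Y_j(s)\stackrel d=a(s)^{1/2}Y_j\qquad\text{for all } j \text{ and all } s>0. \tag{6}
$$

Multiplying $y$ by a positive constant preserves this property.

Put $G_n(u)=G(u/n)/c_n^2$ and $K_n(u,A)=K(u/n,c_nA)$. By (2) the variables $G_n(E)\stackrel d=c_n^{-2}|X_n^*|^2$ are tight, so $G_n(u)$ is bounded for each $u$. Thus every subsequence has a further subsequence along which $G_n\to g$ at continuity points and

$$
e^{-u}du\,K_n(u,dy)\Rightarrow e^{-u}du\,k(u,dy)
$$

for some pair $(g,k)$. We call this a *limit pair*.

Along the same subsequence, (5) gives $c_n^{-1}X^*_{[sn]}\Rightarrow Y(s)$ for all $s$. If $Y_j$ is not a.s. zero, then neither is $Y_j(s)$. Comparison with (2) at sample size $[sn]$ therefore shows, by convergence of types, that $c^2_{[sn]}/c_n^2$ tends to a limit $a(s)\in(0,\infty)$. So every limit pair is marginally stable, with $a(1)=1$.

*Step 2: moments, and part (i).* Let $(g,k)$ be any marginally stable pair. By (6) the family $g(E/s)/a(s)$, $s>0$, is tight. Hence $g(T/s)\le C_Ta(s)$ for each $T$, with $C_T$ independent of $s$. Choose $j$, $T$ and $\delta>0$ with $P[Y_j^2>\delta]>e^{-T}$. Then $g(T/s)>\delta a(s)$ for all $s$, and so $g(2u)\le(C_{2T}/\delta)g(u)$ for all $u$.

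Thus $g$ is positive and of at most polynomial growth, and the $Y_j$ have all moments. With $\sigma^2=\sum_j\mathbb E Y_j^2$, summing second moments in (6) gives

$$
\sigma^2a(s)=\int_0^\infty se^{-su}g(u)\,du . \tag{7}
$$

The essential supremum of $|Y_j(s)|$ does not depend on $s$. In case (i) this forces $a$ to be constant. By (7) every limit pair then has $g\equiv\sigma^2$, which proves (i).

*Step 3: upper tails.* From now on each $Y_j$ is either a.s. zero or unbounded. Take an unbounded one and set $\Lambda_j(z)=-\log P[Y_j^2>z]$. For $x>0$, (6) says

$$
P[Y_j^2>x/a(s)]=\int_0^\infty se^{-su}k(u,\{y_j^2>x\})\,du .
$$

Therefore

$$
\lim_{s\to\infty}s^{-1}\Lambda_j(x/a(s))=t_j(x), \tag{8}
$$

where $t_j(x)<\infty$ is the left endpoint of the support of the nonzero measure $k(u,\{y_j^2>x\})\,du$. Since $y_j^2\le g(u)$,

$$
t_j(x)\ge\inf\{u:g(u)>x\}. \tag{9}
$$

In particular $t_j(x)\to\infty$ as $x\to\infty$.

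By (7), $a(s)\to g(0+)/\sigma^2$ as $s\to\infty$. If this limit were positive, (8) would give $t_j\equiv0$. So $g(0+)=0$, and $t_j(x)>0$ for every $x>0$ by (9). As $a$ is continuous, (8) now gives

$$
\Lambda_j(xz)/\Lambda_j(z)\to t_j(x)/t_j(1)\qquad(z\to\infty).
$$

Hence $\Lambda_j$ is regularly varying with a positive index, say $1/\gamma$. By (8) again, $a$ is regularly varying at infinity with index $-\gamma$.

Apply the selection argument of Step 1 to $(g,k)$ in place of $(G,K)$, with $c_n^2=a(n)$. It produces a marginally stable pair $(g_0,k_0)$ with $a_0(s)=s^{-\gamma}$. By (7), $g_0(u)=\kappa^2u^\gamma$, where $\kappa^2=\sigma^2/\Gamma(1+\gamma)$.

For each $\lambda>0$ the kernel $k_0(\lambda u,\lambda^{\gamma/2}\,\cdot)$ satisfies (6) with the same $a_0$. By uniqueness of Laplace transforms and Fubini's theorem, the marginals of $k_0(u,\kappa u^{\gamma/2}\,\cdot)$ are therefore the same for almost all $u$. This measure is carried by the unit sphere. Taking it, for a typical $u$, as the law of $\Theta$ gives (3).

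From (3) we obtain, as in (8),

$$
\Lambda_j(z)\sim\bigl(z/(\kappa^2q_j)\bigr)^{1/\gamma}\qquad(z\to\infty) \tag{10}
$$

for every nonzero $Y_j$. Together with $\sigma^2=\kappa^2\Gamma(1+\gamma)$, this shows that the $Y_j$ determine $\gamma$, $\kappa$ and the $q_j$. Replacing $c_n$ by $\kappa c_n$, we assume $\kappa=1$.

Return to an arbitrary marginally stable pair. By (8) and (10), $s^\gamma a(s)$ has a positive finite limit as $s\to\infty$. Rescale $y$ so that this limit is 1, and call the pair *normalized*. Then $t_j(x)=(x/q_j)^{1/\gamma}$ for every nonzero $Y_j$, and we have three facts:

a) $g(u)\sim u^\gamma$ as $u\downarrow0$, by (7) and Karamata's Tauberian theorem.

b) For every $j$, $y_j^2\le q_ju^\gamma$ for $du\,k(u,dy)$-almost all $(u,y)$. This follows from the definition of $t_j(x)$, applied to rational $x$. It is trivial if $Y_j=0$.

c) $g(u)\ge qu^\gamma$ for all $u$, by (9). Hence $s^\gamma a(s)\ge q$ for all $s$, by (7).

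*Step 4: a bound in the opposite direction.* We claim that for every normalized pair there is a measure $\rho\ge0$ on $\mathbb R$ such that

$$
\bigl(s^\gamma a(s)\bigr)^{-1/\gamma}=1+\int\frac{\rho(d\tau)}{s^2+\tau^2},\qquad s>0. \tag{11}
$$

Formula (7) extends $a$ analytically to $H=\{\operatorname{Re}s>0\}$. Fix a nonzero $Y_j$. For real $t$ and $s\in H$ put

$$
\chi(t)=\mathbb E\bigl[|Y_j|^{2it};Y_j\ne0\bigr],\qquad
f_t(s)=\int_0^\infty se^{-su}\int_{y_j\ne0}|y_j|^{2it}\,k(u,dy)\,du .
$$

The function $f_t$ is analytic on $H$, with $|f_t(s)|\le|s|/\operatorname{Re}s$. By (6), $f_t(s)=\chi(t)a(s)^{it}$ for real $s>0$.

Choose $t\ne0$ with $\chi(t)\ne0$. Then $f_t'/f_t=it\,a'/a$ as meromorphic functions on $H$. The residues on the left are integers, whereas a zero of $a$ would give a nonzero imaginary residue on the right. So $a$ has no zeros in $H$.

Let $\log a$ be the branch that is real on the positive axis. Then $f_t=\chi(t)\exp(it\log a)$ on $H$ for all $t$. Using both $t$ and $-t$, we get

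$$
|\chi(t)|\le\frac{|s|}{\operatorname{Re}s}\exp\bigl\{-|t|\,|\operatorname{Im}\log a(s)|\bigr\}.
$$

On the other hand, (3) gives $\chi(t)=\Gamma(1+i\gamma t)\,\omega(t)$, where $\omega$ is the Fourier transform of the nonzero measure $P[\log\Theta_j^2\in\cdot\,,\ \Theta_j\ne0]$. Also

$$
|\Gamma(1+i\gamma t)|^2=\frac{\pi\gamma t}{\sinh\pi\gamma t}\ge e^{-\pi\gamma|t|}.
$$

If $|\operatorname{Im}\log a(s)|>\pi\gamma/2$ for some $s\in H$, then $\omega$ decays exponentially. The measure then has a real analytic density on $\mathbb R$. This is impossible, since it is nonzero and carried by $(-\infty,0]$.

Hence $\varphi=\exp(-\gamma^{-1}\log a)$ has nonnegative real part on $H$. The Herglotz representation of a nonnegative harmonic function on a half-plane gives

$$
\operatorname{Re}\varphi(s)=c\operatorname{Re}s+\int\frac{\operatorname{Re}s}{|s-i\tau|^2}\,\rho(d\tau)
$$

with $c\ge0$ and $\int(1+\tau^2)^{-1}\rho(d\tau)<\infty$. Letting $s\to\infty$ along the real axis shows that $c=1$. This proves (11).

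*Step 5: conclusion.* By (11) and c), the function $s^\gamma a(s)$ of a normalized pair is nondecreasing with values in $[q,1]$. So every limit pair satisfies $1\le\lambda^\gamma a(\lambda)/a(1)\le1/q$, which is (4). Moreover $s^\gamma a(s)$ is strictly increasing unless $\rho=0$. A limit pair whose normalization has $\rho=0$ satisfies $a(s)=s^{-\gamma}$, because $a(1)=1$, and hence $g(u)=u^\gamma$.

Put $\Delta_m=\log(2^\gamma c^2_{2^{m+1}}/c^2_{2^m})$. By (4), $\liminf\Delta_m\ge0$ and, for every $r$,

$$
\limsup_{m\to\infty}(\Delta_m+\dots+\Delta_{m+r-1})\le\log(1/q).
$$

So the Cesàro means of $|\Delta_m|$ tend to 0, and $\Delta_m\to0$ along a set $J$ of density one. Every limit pair along $\{2^m:m\in J\}$ has $2^\gamma a(2)=a(1)$, and thus $g(u)=u^\gamma$.

It follows that $G(u/n)/G(1/n)\to u^\gamma$ locally uniformly along this set. The same then holds along the integers in $\bigcup_{m\in J}[2^m,2^{m+1})$, which have logarithmic density one. Every limit pair along the larger set has $g(u)=Cu^\gamma$, and $C=1$ by (7). This proves the last assertion. ∎

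We next give conditions under which no sample sizes need be discarded.

**Theorem 2.** *Suppose (2) holds and we are in case (ii) of Theorem 1. Assume one of the following:*

*(A) $q=1$;*

*(B) $\sum_{l\ne j}q_l<1$ for some $j$;*

*(C) $c_n^{-1}(X^*_{n,j},X^*_{n,l})$ converges weakly for all $j,l$.*

*Then $c_n^{-1}|X_n^*|\Rightarrow\kappa E^{\gamma/2}$, and so $P[|X|\le t]$ is regularly varying at 0 with index $2/\gamma$.*

**Proof:**

Take $\kappa=1$. By Step 5 it suffices to show that $\rho=0$ for every normalized limit pair.

Under (A), fact c) gives $s^\gamma a(s)\ge1$, and (11) forces $\rho=0$.

Under (B), put $\beta=\sum_{l\ne j}q_l$. Then $\Theta_j^2\ge1-\beta>0$. By (3), $P[Y_j^2\le x]\sim Cx^{1/\gamma}$ as $x\downarrow0$, where $C=\mathbb E|\Theta_j|^{-2/\gamma}$. The measures

$$
\pi_x(du)=C^{-1}x^{-1/\gamma}\,k(u,\{y_j^2\le x\})\,du
$$

have Laplace transforms

$$
\frac{P[Y_j^2\le x/a(s)]}{sCx^{1/\gamma}}\to\bigl(s^\gamma a(s)\bigr)^{-1/\gamma}\qquad(x\downarrow0).
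$$

By the continuity theorem they converge vaguely on $[0,\infty)$ to a measure $\pi$ with this transform.

Facts a) and b) give a number $u_1>0$ such that, almost everywhere on $\{u<u_1\}$,

$$
y_j^2\ge g(u)-\beta u^\gamma\ge\tfrac12(1-\beta)u^\gamma .
$$

Hence $\pi$ has no mass in $(0,u_1)$, and its transform is $\pi\{0\}+O(e^{-su_1})$ as $s\to\infty$. So the integral in (11) is $O(e^{-su_1})$. For $s\ge1$ that integral is at least $s^{-2}\int(1+\tau^2)^{-1}\rho(d\tau)$. Therefore $\rho=0$.

Under (C), relation (6) also holds for two coordinates jointly. Hence $\mathbb E|Y(s)|^4=\int_0^\infty se^{-su}g(u)^2du$ is a constant multiple of $a(s)^2$. Inverting Laplace transforms with the help of (7), and using left continuity, we find that

$$
\frac{(dg\times dg)\{(v,v'):v+v'<u\}}{g(u)^2}=P[V_u+V_u'<1]
$$

does not depend on $u$. Here $V_u,V_u'$ are i.i.d. with $P[V_u<v]=g(uv)/g(u)$ for $0<v\le1$. By a), the constant is $P[V+V'<1]$, where $V,V'$ are i.i.d. with $P[V<v]=v^\gamma$.

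Suppose $g(u_0)<u_0^\gamma$ for some $u_0$. The function $g(u)/u^\gamma$ is lower semicontinuous and tends to 1 at 0. It therefore attains its minimum over $(0,u_0]$, which is less than 1, at some point $u$. For this $u$ we have $P[V_u<v]\ge v^\gamma$ for all $v\in(0,1]$, with strict inequality for small $v$. Taking all four variables independent, we get

$$
P[V_u+V_u'<1]\ge P[V_u+V'<1]>P[V+V'<1],
$$

a contradiction. So $g(u)\ge u^\gamma$ everywhere, and $\rho=0$ as under (A). ∎

In the plane, (A) and (B) cover all cases.

**Corollary.** *Let $d=2$ and suppose (2) holds. Then $c_n^{-1}|X_n^*|$ converges weakly. If the second coordinate of $X$ is a.s. nonnegative, then $c_n^{-1}X_n^*$ converges weakly. For such $X$, condition (1) holds if and only if (2) holds for some $c_n$ with $Y_1$ or $Y_2$ unbounded.*

**Proof:**

In case (i) of Theorem 1 the modulus converges. In case (ii), either $q_2=1$ and (A) holds, or $q_2<1$ and (B) holds with $j=1$. In either case the modulus converges, and all limit pairs have the same $g$ and the same $a$.

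By (6) and uniqueness of Laplace transforms, the law of $y_1$ under $k(u,\cdot)$ is then determined for a.e. $u$. On the half-plane $y_2=(g(u)-y_1^2)^{1/2}$. So the limit pair is unique, and $c_n^{-1}X_n^*\Rightarrow Y(1)$.

If $Y_1$ or $Y_2$ is unbounded we are in case (ii), so $|Y(1)|$ is non-degenerate and $c_n\to0$. The theorem of de Haan and Resnick now gives (1). It also gives the converse implication. ∎

**Remark**

Some restriction on signs is needed for convergence of the vector. Let $R$ be uniform on $(0,1)$ and let $\xi$ be an independent symmetric sign. Put $X=R\xi\,(1,(-1)^m)$ when $e^{-(m+1)^2}<R\le e^{-m^2}$. Both coordinates of $nX_n^*$ converge to the Laplace law, while the vector oscillates between the two diagonals.

**Example**

Suppose the $Y_j$ have the laws that arise from a density continuous and positive at 0. Then (3) holds with $\gamma=2/d$ and $\Theta$ uniform, so $q=1$. For these limits, in every dimension, (2) alone implies that $P[|X|\le t]$ is regularly varying with index $d$.

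## 3. A Counterexample in Three or More Dimensions.

For $d\ge3$ there is room between (A) and (B). We use it to show that the Corollary fails, that (A) cannot be relaxed to $q$ close to 1, and that the constant $1/q$ in (4) cannot be lowered for any $q\in[2/d,1)$.

We need the following theorem of Wang and Wang (2011); cf. also Wang (2015, section 2.2). Suppose a law has a monotone density on its support $[0,u]$ and its mean lies in $[u/d,\,u-u/d]$. Then it is *$d$-completely mixable*: there are $d$ random variables, each with this law, whose sum is constant.

**Theorem 3.** *Let $d\ge3$ and $2/d\le q<1$. There are a distribution on $[0,\infty)^d$ and constants $c_n\to0$ with the following properties.*

*(i) Condition (2) holds with identically distributed unbounded limits, for which $\gamma=1$ and $q_1=\dots=q_d=q$.*

*(ii) There are no constants $A_n>0$ and $B_n$ for which $(|X_n^*|-B_n)/A_n$ has a non-degenerate limit. In particular (1) fails.*

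*(iii) $\displaystyle\lim_{\lambda\to\infty}\limsup_{n\to\infty}\lambda\,c^2_{[\lambda n]}/c_n^2=1/q$.*

**Proof:**

We first build a marginally stable pair whose $g$ is not a power. We then repeat it at widely separated scales.

Consider a Markov chain on $\{0,1\}$, started at 0, which leaves 0 at rate $\varepsilon=1/q-1$ and leaves 1 at rate 1. Let $L_u$ be the time it spends at 0 during $[0,u]$. The chain is at 0 at time $v$ with probability $q+(1-q)e^{-v/q}$. Hence

$$
\mathbb E L_u=q\,g(u),\qquad g(u):=u+(1-q)(1-e^{-u/q}).
$$

The time needed to accumulate $t$ units in state 0 is $t$ plus a Poisson$(\varepsilon t)$ number of standard exponential sojourns in state 1. Therefore

$$
P[L_{E/s}>t]=e^{-t\varphi(s)},\qquad \varphi(s):=s+\frac{\varepsilon s}{1+s}. \tag{12}
$$

Both as $v\to0$ and as $v\to\infty$ we have

$$
\frac{vg'(v)}{g(v)}\to1,\qquad g(v)\varphi(1/v)\to\frac1q,\qquad \frac{L_v}{g(v)}\xrightarrow{P}q. \tag{13}
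$$

The first two limits follow from the formulas. The third follows from $P[L_v=v]\to1$ at 0, and from the ergodic theorem at infinity.

Let $W$ be independent of the chain, with $P[W>w]=(1-w)^{dq-1}$ on $[0,1]$. Since $dq\ge2$, its density is nonincreasing, and $\mathbb E W=1/(dq)\le1/2$. So $L_uW$ has a nonincreasing density with support $[0,u]$. Its mean $g(u)/d$ lies in $[u/d,\,u/2]$.

By the theorem of Wang and Wang there are variables $Z_1,\dots,Z_d$, each distributed as $L_uW$, with

$$
Z_1+\dots+Z_d=g(u).
$$

Let $k(u,\cdot)$ be the law of $(Z_1^{1/2},\dots,Z_d^{1/2})$. For each $u$ the admissible laws form a nonempty compact set, and these sets have a closed graph. So $k$ can be chosen Borel in $u$ (Kechris, 1995, Theorem 18.18). By (12), the vectors $Y(s)$ belonging to the pair $(g,k)$ satisfy

$$
\varphi(s)\,Y_j(s)^2\stackrel d=EW\qquad\text{for all } j \text{ and all } s>0. \tag{14}
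$$

Now put $\tau_m=e^{-m^2}$ for $m\ge1$. Divide $(0,\infty)$ into intervals $I_m\ni\tau_m$ at the points $(\tau_m\tau_{m+1})^{1/2}$. For $u\in I_m$ define

$$
G(u)=b_m\,g(u/\tau_m),\qquad K(u,A)=k(u/\tau_m,\,b_m^{-1/2}A),
$$

where $b_1=1$ and the other $b_m>0$ are chosen to make $G$ continuous. Since $vg'(v)/g(v)\ge q$, the function $G$ is strictly increasing with $G(0+)=0$. Let $X$ have law $\int_0^\infty e^{-u}K(u,\cdot)\,du$, so that (5) holds.

Given $n$, let $m=m(n)$ be the index with $1/n\in I_m$, and set

$$
s_n=n\tau_m,\qquad c_n^2=b_m/\varphi(s_n).
$$

Then $G(1/n)/c_n^2=g(1/s_n)\varphi(s_n)$. By (13) this is bounded away from 0, so $c_n\to0$. Every subsequence has a further subsequence of one of the following two kinds.

a) $s_n\to s\in(0,\infty)$. Then $P[E/n\in I_{m(n)}]\to1$. So the laws of $c_n^{-1}X_n^*$ and $\varphi(s_n)^{1/2}Y(s_n)$ differ by $o(1)$ in total variation. By (14),

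$$
c_n^{-2}(X^*_{n,j})^2\Rightarrow EW,\qquad c_n^{-2}|X_n^*|^2\Rightarrow\varphi(s)\,g(E/s).
$$

b) $|\log s_n|\to\infty$. Then, uniformly for $u$ in compact subsets of $(0,\infty)$, the distance from $\log(u/n)$ to the set $\{\log\tau_m:m\ge1\}$ tends to infinity. The first two limits in (13) give $G(u/n)/c_n^2\to u/q$. Under $K(u/n,\cdot)$ the ratio $y_j^2/|y|^2$ is distributed as $L_vW/g(v)$ with $|\log v|\to\infty$, so it converges in law to $qW$. By (5),

$$
c_n^{-2}(X^*_{n,j})^2\Rightarrow EW,\qquad c_n^{-2}|X_n^*|^2\Rightarrow E/q .
$$

The coordinates have the same limit in both cases. So (2) holds with $Y_j=(EW)^{1/2}$. Here $\Lambda_j(z)\sim z$ and $\sum_j\mathbb E Y_j^2=1/q$. By (10), $\gamma=1$, $\kappa^2=1/q$ and $q_j=q$. This proves (i).

Both kinds of subsequence occur: take $n=[s/\tau_m]$ for the first and $n=[(\tau_m\tau_{m+1})^{-1/2}]$ for the second. The variables $g(E)^{1/2}$ and $E^{1/2}$ are of different types, because $g(0+)=0$ and $g$ is not linear. The convergence of types theorem gives (ii).

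Finally, along $n=[\lambda^{-1/2}/\tau_m]$ we have

$$
\lambda\,c^2_{[\lambda n]}/c_n^2\to\lambda\,\varphi(\lambda^{-1/2})/\varphi(\lambda^{1/2}).
$$

The right side tends to $1+\varepsilon=1/q$ as $\lambda\to\infty$. Together with (4) this proves (iii). ∎

**Remark**

The distribution in Theorem 3 can be given a density. Replace $X$ by $X+\min(|X|^2,|X|/2)\,\zeta$, where $\zeta$ is independent and uniform on the positive part of the unit ball. Since $vg'(v)/g(v)\ge q$, the ratio of the two smallest moduli stays away from 1 in probability. So with probability tending to one the same observation remains closest, and it is moved by only $o_P(c_n)$.

**Example**

In the plane, if both coordinates of $c_n^{-1}X_n^*$ are asymptotically $N(0,1)$, then $c_n^{-2}|X_n^*|^2\Rightarrow2E$ by section 2. In $\mathbb R^6$ all coordinates can be asymptotically $N(0,1)$ while (ii) of Theorem 3 holds.

Start from $d=3$ and $q=2/3$, so that $W$ is uniform on $[0,1]$. Let $\psi$ and $\delta$ be the longitude and latitude of a uniform point on the unit sphere of $\mathbb R^3$, independent of the chain. Put

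$$
B_\pm=\tfrac12\bigl(1+\cos(\psi\pm\delta)\bigr).
$$

Both $B_+$ and $B_-$ have the arcsine law. Their average $(1+\cos\psi\cos\delta)/2$ is uniform on $[0,1]$, by Archimedes' theorem.

Split each of $Z_1,Z_2,Z_3$ into two parts, using the conditional law of $(L_uB_+/2,\,L_uB_-/2)$ given the sum. This gives six variables, each distributed as $L_uB_+/2$, with sum $g(u)$. Take their square roots, attach independent symmetric signs, and use the resulting law as $k(u,\cdot)$.

The construction of $X$ and the analysis of cases a) and b) are unchanged, with $B_+/2$ in place of $W$. Since $2EB_+$ is distributed as the square of a standard normal variable, each coordinate of $2c_n^{-1}X_n^*$ converges to $N(0,1)$. The modulus has the same law as in the three-dimensional example.

## Acknowledgement.

Formula (5) and the use of subsequential limits adapt the proof of de Haan and Resnick (1979), who credit the normal limit in the plane to A.A. Balkema. The coupling in section 3 rests on the theorem of Wang and Wang, and (12) is a standard property of inverse subordinators. The comparison at an extremal point under (C) is in the spirit of the Pólya peak method for Mercerian theorems; cf. Bingham, Goldie and Teugels (1987, chapter 5).
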